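# A SHORT PROOF OF RANK NON-COLLAPSE IN STATE SPACE DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal mask can spread a low-rank score matrix over many singular directions. The main theorem of *State Space Duality Attention Non-Collapse* quantifies this effect for $\mathbf M=\mathbf L\odot\mathbf Q\mathbf K^\top$. We give a short elementary proof of all three parts of that theorem, with explicit constants. Each score is bounded below by a product of three spherical coordinates, so half of the diagonal of $\mathbf M$ is large. A determinant and Jensen's inequality turn this into effective-rank bounds for decaying and undiscounted masks alike. No limit theorem or compactness argument is needed, and the spectrum of the mask is never computed.

## 1 INTRODUCTION

State Space Duality (SSD) writes several recurrent sequence mixers as the entrywise product of a causal mask and a query–key score matrix (Dao & Gu, 2024). Such a product can have full rank even when the scores have rank one. Anonymous (2026), henceforth *the source*, proves a quantitative statement in its Theorem 2. Under a bounded-memory mask, the stable and effective ranks grow almost linearly with the sequence length. Under the all-one causal mask, the stable rank stays bounded while the effective rank diverges.

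How much must one know about the matrix to reach these conclusions? The original proof first controls a random coefficient matrix by a compactness argument. It then uses a uniform law of large numbers for Haar rows, Gaussian hypercontractivity and an extreme-value estimate. The all-one mask requires a second argument, which locates a large principal block by a finite net, compares that block with the summation matrix in two norms, and uses the exact singular values of the latter.

We show that it suffices to count large entries and to bound the operator norm. In particular, the logarithmic growth under the all-one mask follows from the diagonal and a trivial norm bound, although Remark 8 of the source regards the full singular-value profile of that mask as essential.

### 1.1 Related Work

Rank collapse of attention has been studied across depth (Dong et al., 2021) and across width (Nait Saada et al., 2025). Li & Yao (2026) bound the same rank proxies for causal softmax attention with diagonal scores. Their model is different, and their analysis also uses the explicit spectrum of the summation matrix. The closest work is the source, whose proof is the only earlier one we know. We retain its plan for general masks, which is to compare the diagonal with the operator norm.

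The matrix tools are classical. The norm bound for a Hadamard product goes back to Schur (1911). The determinant-and-convexity step in Lemma 3 is a special case of the majorant theorem of Weyl (1949); see Nayak (2018) for triangular versions and extensions. We prove the cases we use. What we add to Weyl's argument is a test function that yields a lower bound on the normalized entropy.

### 1.2 Structured Masked-Attention Model

For $\mathbf Q,\mathbf K\in\mathbb R^{\ell\times d}$ and a lower-triangular mask $\mathbf L$ with unit diagonal, put
$$\mathbf S=\mathbf Q\mathbf K^\top,\qquad \mathbf M=\mathbf L\odot\mathbf S,\qquad \kappa_\ell=\|\mathbf L\|_{\rm op}.$$
There are three standard choices for the entries with $i\ge j$.

1. **Causal linear attention** (Katharopoulos et al., 2020): $L_{ij}=1$.
2. **Mamba-2** (Dao & Gu, 2024): $L_{ij}=a_{j+1}\cdots a_i$ with all $a_k\in[0,1]$. This mask has *bounded memory* if, for some fixed $h\ge1$ and $\rho<1$, every product of $h$ consecutive coefficients is at most $\rho$.
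3. **RetNet** (Sun et al., 2023): $L_{ij}=\gamma^{i-j}$ with $0<\gamma<1$. This has bounded memory with $h=1$ and $\rho=\gamma$.

### 1.3 Contribution

- **A short proof of the main theorem.** Appendix A proves Theorem 2 of the source in full, using none of its lemmas.
- **An explicit form.** The bounds hold at finite $\ell$ on one event that does not involve the mask. The mask may therefore depend arbitrarily on $\mathbf Q$ and $\mathbf K$.
- **The two companion theorems.** Appendix B derives Theorems 1 and 3 of the source from the same entry count, the latter under a weaker hypothesis.

## 2 THEORY OF RANK NON-COLLAPSE

For a nonzero vector $w$ with nonnegative entries, let $H(w)$ be the Shannon entropy of $w/\sum_jw_j$, with natural logarithms. For a matrix with singular values $s_1\ge s_2\ge\cdots$, the stable rank and the effective ranks (Roy & Vetterli, 2007) are
$$\operatorname{srank}=\frac{\sum_js_j^2}{s_1^2},\qquad \operatorname{erank}_1=e^{H((s_j)_j)},\qquad \operatorname{erank}_2=e^{H((s_j^2)_j)}.$$
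Their eigenvalue counterparts are $\operatorname{srank}_\lambda=\sum_j|\lambda_j|/\max_j|\lambda_j|$ and $\operatorname{erank}_\lambda=e^{H((|\lambda_j|)_j)}$. We write $X=O_{\mathbb P}(a)$ when $X/a$ is tight, $X=\Omega_{\mathbb P}(a)$ when $a/X$ is tight, and $X=\Theta_{\mathbb P}(a)$ when both hold.

### 2.1 Low-Rank Model

Fix positive integers $r_Q,r_K$, and let $r=\max(r_Q,r_K)\le\min(\ell,d)$ and $\ell\ge2$. Write
$$\mathbf Q=\sum_{a=1}^{r_Q}\sigma_a^Q\,\mathbf u_a(\mathbf v_a^Q)^\top,\qquad \mathbf K=\sum_{b=1}^{r_K}\sigma_b^K\,\mathbf u_b(\mathbf v_b^K)^\top .$$
The singular values are deterministic and nonincreasing, with $\sigma_1^Q,\sigma_1^K>0$. They may vary arbitrarily with $\ell$ and $d$. The following combines Assumptions 1 and 2 of the source and is in force throughout.

**Assumption 1** (Haar frames). *The orthonormal frames $\mathbf U=[\mathbf u_a]\in\mathbb R^{\ell\times r}$, $\mathbf V_Q=[\mathbf v_a^Q]\in\mathbb R^{d\times r_Q}$ and $\mathbf V_K=[\mathbf v_b^K]\in\mathbb R^{d\times r_K}$ are independent and Haar distributed.*

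The theorems below are numbered as in the source.

#### 2.1.1 Eigenvalue Ranks

Since $\mathbf M$ is triangular, its eigenvalues are the scores $S_{ii}$, whatever the mask.

**Theorem 1** (Eigenvalue non-collapse). *Put $\theta_{ab}=\sigma_a^Q\sigma_b^K/(\ell\sqrt d)$ and $s_{\ell,d}^2=\sum_{a,b}(1+2\cdot\mathbf 1_{\{a=b\}})\theta_{ab}^2$. Let $\min(\ell,d)\to\infty$, and suppose that $s_-=\liminf s_{\ell,d}\in(0,\infty]$.*

*(i) For every $\varepsilon>0$, with $\overline\Phi$ the standard Gaussian upper tail,*
$$\liminf\frac{\mathbb E\,\#\{i:|\lambda_i(\mathbf M)|>\varepsilon\}}{\ell}\ge\frac3{70}\,\overline\Phi\Big(\frac{\sqrt2\,\varepsilon}{s_-}\Big).$$

*(ii) $\operatorname{srank}_\lambda(\mathbf M)=\Theta_{\mathbb P}(\ell/\log\ell)$ and $\operatorname{erank}_\lambda(\mathbf M)=\Theta_{\mathbb P}(\ell)$.*

#### 2.1.2 Singular-Value Ranks

The singular values do depend on the mask, and the main theorem describes how.

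**Theorem 2** (Singular-value rank non-collapse). *Fix $r_Q,r_K,d$ and let $\ell\to\infty$.*

*(i) For every unit-diagonal causal mask,*
$$\operatorname{srank}(\mathbf M),\ \operatorname{erank}_2(\mathbf M)=\Omega_{\mathbb P}\Big(\frac{\ell}{\kappa_\ell^2\log^2\ell}\Big),\qquad \operatorname{erank}_1(\mathbf M)=\Omega_{\mathbb P}\Big(\frac{\ell}{\kappa_\ell\log\ell}\Big).$$

*(ii) If $\sup_\ell\kappa_\ell<\infty$, in particular for RetNet and bounded-memory Mamba-2,*
$$\operatorname{srank}(\mathbf M),\ \operatorname{erank}_2(\mathbf M)=\Omega_{\mathbb P}\Big(\frac{\ell}{\log^2\ell}\Big),\qquad \operatorname{erank}_1(\mathbf M)=\Omega_{\mathbb P}\Big(\frac{\ell}{\log\ell}\Big).$$

*(iii) For the causal linear mask, $\operatorname{srank}(\mathbf M)=\Theta_{\mathbb P}(1)$ and $\operatorname{erank}_1(\mathbf M)=\Omega_{\mathbb P}(\log\ell)$.*

*More precisely, let $0<t<1$ and $c=t^3/(r\sqrt d)$. With probability at least $1-12t-2r/\ell$, all unit-diagonal causal masks simultaneously satisfy*
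$$\operatorname{erank}_2(\mathbf M)\ge\operatorname{srank}(\mathbf M)\ge\frac{c^2\ell}{32\kappa_\ell^2\log^2\ell},\qquad \operatorname{erank}_1(\mathbf M)\ge\frac{c\,\ell}{4e\,\kappa_\ell\log\ell},\tag{1}$$
*and the causal linear mask satisfies*
$$1\le\operatorname{srank}(\mathbf M)\le\frac4{c^2},\qquad \operatorname{erank}_1(\mathbf M)\ge\frac{c}{2e}\log\ell.\tag{2}$$

The last result concerns the absolute size of the singular values.

**Theorem 3** (Nondegenerate singular-value law). *Let $t,c$ be as above, put $\gamma_\ell=\|\mathbf Q\|_F\|\mathbf K\|_F/(\ell\sqrt d)$, and suppose that $\|\mathbf L^{-1}\|_{\rm op}\le C$. With probability at least $1-6t$, at least $\ell/8$ singular values of $\mathbf M$ exceed $\big(c/(4dC^d)\big)^8\gamma_\ell$.*

For fixed $d,C$ and $\liminf\gamma_\ell>0$, this gives Theorem 3 of the source with probability as close to one as desired. The source assumes an inverse bound for every principal submatrix of $\mathbf L$. Here it is needed only for $\mathbf L$ itself.

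## 3 CONCLUSION

In the low-rank SSD model, non-collapse comes from a triangular matrix having many diagonal entries that are not too small relative to its norm. The mask enters the lower bounds only through that norm. The source's Gaussian and softmax results concern other models and are not treated here.

## A PROOF OF THE MAIN THEOREM

**Roadmap.** Lemma 1 recalls two standard facts about a spherical coordinate. Lemma 2 counts large scores. Lemma 3 is deterministic and converts a large diagonal into rank bounds. Theorem 2 follows by applying it with two different norm bounds.

All rank proxies are scale invariant, so we normalize $\sigma_1^Q=\sigma_1^K=1$. Fix $0<t<1$ and put
$$\tau=\frac{t^3}{\ell\sqrt d}=\frac{cr}{\ell}.$$

### A.1 Counting Large Scores

**Lemma 1** (One spherical coordinate). *If $\mathbf x$ is a uniform unit vector in $\mathbb R^n$ and $y>0$, then*
$$\mathbb P\{\sqrt n\,|x_1|<t\}\le t,\qquad \mathbb P\{\sqrt n\,|x_1|>y\}\le2e^{-y^2/2}.$$

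*Proof.* The first probability is $0$ for $n=1$ and $\frac2\pi\arcsin(t/\sqrt2)\le t$ for $n=2$. For $n\ge3$, the density of $x_1$ is at most $\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))\le\sqrt{n/(2\pi)}$, which gives the first bound.

The odd moments of $\sqrt n\,x_1$ vanish. Its $2k$-th moment is $(2k-1)!!\prod_{j=0}^{k-1}\frac{n}{n+2j}$, which is at most that of a standard Gaussian. The Gaussian Chernoff bound therefore applies. □

**Lemma 2** (Half of the scores are large). *Fix a nonempty set of index pairs $(i,j)$. With probability at least $1-6t$, at least half of these pairs satisfy $|S_{ij}|\ge\tau$.*

*Proof.* Let $\mathbf q_i,\mathbf k_i$ be the rows of $\mathbf Q,\mathbf K$. We have $\|\mathbf q_i\|^2=\sum_a(\sigma_a^Q)^2u_a(i)^2$, and likewise for $\mathbf k_i$, so
$$u_1(i)^2\ \le\ \|\mathbf q_i\|^2,\ \|\mathbf k_i\|^2\ \le\ \sum_{a=1}^ru_a(i)^2.\tag{3}$$
Given $\mathbf U$, the vectors $\mathbf q_i$ and $\mathbf k_j$ are the images of fixed vectors under $\mathbf V_Q$ and $\mathbf V_K$. Their directions are thus independent and uniform. Hence, given $\mathbf U$, the cosine $\xi_{ij}$ of their angle is distributed as a spherical coordinate in $\mathbb R^d$. By (3),
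$$|S_{ij}|=\|\mathbf q_i\|\,\|\mathbf k_j\|\,|\xi_{ij}|\ \ge\ |u_1(i)|\,|u_1(j)|\,|\xi_{ij}|.\tag{4}$$
Lemma 1 and a union bound over the three factors give $\mathbb P\{|S_{ij}|<\tau\}\le3t$. By Markov's inequality, the fraction of pairs with $|S_{ij}|<\tau$ exceeds $1/2$ with probability at most $6t$. □

### A.2 From the Diagonal to the Ranks

**Lemma 3** (Triangular rank bounds). *Let $\mathbf A\in\mathbb R^{\ell\times\ell}$ be triangular with $\|\mathbf A\|_{\rm op}\le1$. If $m\ge1$ of its diagonal entries have modulus at least $\delta>0$, then*
$$\operatorname{erank}_2(\mathbf A)\ge\operatorname{srank}(\mathbf A)\ge m\delta^2,\qquad \operatorname{erank}_1(\mathbf A)\ge\frac{m\delta}{e}\Big(2+\log\frac1\delta\Big).$$

*Proof.* Note that $\delta\le1$. We have $\operatorname{srank}(\mathbf A)\ge\|\mathbf A\|_F^2\ge m\delta^2$. Each weight $s_j^2/\|\mathbf A\|_F^2$ is at most $1/\operatorname{srank}(\mathbf A)$, so the entropy of these weights is at least $\log\operatorname{srank}(\mathbf A)$.

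The principal submatrix on the $m$ given indices is triangular, so its determinant has modulus at least $\delta^m$. Passing to a submatrix does not increase singular values, and therefore $s_1\cdots s_m\ge\delta^m$.

Summing over the nonzero singular values, put
$$N=\sum_js_j,\qquad T=\sum_js_j(2-\log s_j).$$
The function $f(x)=e^x(2-x)$ is positive, increasing and convex on $(-\infty,0]$, since $f'(x)=e^x(1-x)$ and $f''(x)=-xe^x$. Jensen's inequality gives
$$T\ge\sum_{j=1}^mf(\log s_j)\ge m f\Big(\frac1m\sum_{j=1}^m\log s_j\Big)\ge mf(\log\delta)=m\delta\Big(2+\log\frac1\delta\Big).$$
Finally, $T/N\ge1+\log(T/N)$ yields
$$\log\operatorname{erank}_1(\mathbf A)=\log N+\frac TN-2\ \ge\ \log T-1.\qquad\square$$

### A.3 Proof of Theorem 2

Consider the event on which:

- (a) at least half of the $S_{ii}$ have modulus at least $\tau$;
- (b) at least half of the $S_{ij}$ with $i\ge j$ have modulus at least $\tau$;
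- (c) $u_a(i)^2\le4(\log\ell)/\ell$ for all $a\le r$ and $i\le\ell$.

This event does not involve $\mathbf L$. By Lemmas 1 and 2, it fails with probability at most $6t+6t+r\ell\cdot2\ell^{-2}$. We prove (1) and (2) on it. Since $t$ can be arbitrarily small, parts (i) and (iii) follow.

*General masks.* Let $\mathbf Q_a,\mathbf K_a$ be the columns of $\mathbf Q,\mathbf K$. For unit vectors $\mathbf x,\mathbf y$, Cauchy–Schwarz gives
$$\mathbf x^\top\mathbf M\mathbf y=\sum_{a=1}^d(\mathbf x\odot\mathbf Q_a)^\top\mathbf L\,(\mathbf y\odot\mathbf K_a)\le\kappa_\ell\Big(\sum_ix_i^2\|\mathbf q_i\|^2\Big)^{1/2}\Big(\sum_jy_j^2\|\mathbf k_j\|^2\Big)^{1/2}.$$
By (3) and (c), $\|\mathbf M\|_{\rm op}\le\beta:=4r\kappa_\ell(\log\ell)/\ell$. Since $M_{ii}=S_{ii}$, property (a) lets us apply Lemma 3 to $\mathbf M/\beta$ with $m\ge\ell/2$ and $\delta=\tau/\beta=c/(4\kappa_\ell\log\ell)$. This gives (1).

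*Bounded-memory masks.* Splitting $\mathbf L$ into its diagonals gives
$$\kappa_\ell\le\sum_{k=0}^{\ell-1}\max_j|L_{j+k,j}|\le\sum_{k\ge0}\rho^{\lfloor k/h\rfloor}=\frac h{1-\rho}.$$
Part (ii) is thus a special case of part (i).

*The causal linear mask.* Every entry of $\mathbf M$ is now either zero or the corresponding entry of $\mathbf S$. Also, $\mathbf S$ has rank at most $r$ and operator norm at most $1$, so its nuclear norm $\|\mathbf S\|_*$ is at most $r$. Hence
$$\|\mathbf M\|_{\rm op}^2\le\|\mathbf M\|_F^2=\operatorname{tr}(\mathbf M^\top\mathbf S)\le\|\mathbf M\|_{\rm op}\|\mathbf S\|_*\le r\|\mathbf M\|_{\rm op}.\tag{5}$$
By (b), $\|\mathbf M\|_F^2\ge\ell^2\tau^2/4=c^2r^2/4$. With (5), this gives
$$1\le\operatorname{srank}(\mathbf M)\le\frac{r^2}{\|\mathbf M\|_F^2}\le\frac4{c^2}.$$
Inequality (5) also shows that $\|\mathbf M\|_{\rm op}\le r$. Apply Lemma 3 to $\mathbf M/r$ with $m\ge\ell/2$ and $\delta=\tau/r=c/\ell$. Since $c<1$,
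$$\operatorname{erank}_1(\mathbf M)\ge\frac c{2e}\Big(2+\log\frac\ell c\Big)\ge\frac c{2e}\log\ell .$$
This proves (2) and the theorem. □

## B PROOFS OF THE COMPANION THEOREMS

**Roadmap.** Nothing here is needed for Theorem 2. Theorem 1 follows from the factorization in (4), and Theorem 3 from Lemma 2 and a determinant. Two ideas are taken from the source: the Paley–Zygmund step with constant $35/3$, and the use of $\det\mathbf L=1$ to control the large singular values of the mask.

### B.1 Proof of Theorem 1

*Part (i).* Here we do not normalize the singular values. The $S_{ii}$ are identically distributed, so the expected fraction equals $\mathbb P\{|S_{11}|>\varepsilon\}$. With $z_a=\sqrt\ell\,u_a(1)$, the equality in (4) reads
$$|S_{11}|=\sqrt W\cdot\sqrt d\,|\xi_{11}|,\qquad W=\sum_{a,b}\theta_{ab}^2z_a^2z_b^2,$$
and $\xi_{11}$ is independent of $W$.

The $z_a$ are coordinates of a uniform point on the sphere of radius $\sqrt\ell$ in $\mathbb R^\ell$. Their mixed moments of degree $2k$ are therefore the standard Gaussian ones multiplied by $\prod_{j=0}^{k-1}\frac{\ell}{\ell+2j}$. In particular, $\|z_a^4\|_{L^2}\le\sqrt{105}$, and $\|z_a^2z_b^2\|_{L^2}\le3$ for $a\ne b$. Hence
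$$\mathbb EW=\frac{\ell}{\ell+2}\,s_{\ell,d}^2,\qquad \|W\|_{L^2}\le\sqrt{35/3}\;s_{\ell,d}^2 .$$
The Paley–Zygmund inequality gives
$$\mathbb P\{W\ge\tfrac12\mathbb EW\}\ge\frac{(\mathbb EW)^2}{4\,\mathbb EW^2}\ge\frac3{140}-o(1).$$
For any $0<s<s_-$, eventually $\mathbb EW\ge s^2$. Since $\sqrt d\,\xi_{11}\Rightarrow N(0,1)$,
$$\liminf\mathbb P\{|S_{11}|>\varepsilon\}\ge\frac3{140}\cdot2\,\overline\Phi(\sqrt2\,\varepsilon/s).$$
Let $s\uparrow s_-$.

*Part (ii).* Normalize as in Appendix A and put $w_i=\ell\sqrt d\,|S_{ii}|$. Lemma 2 gives $\sum_iw_i=\Omega_{\mathbb P}(\ell)$. By (3) and (4), $\mathbb Ew_i^2\le\mathbb E(\sum_az_a^2)^2\le3r^2$, so both $\sum_iw_i$ and $\sum_iw_i^2$ are $O_{\mathbb P}(\ell)$. Jensen's inequality then gives
$$\ell\ge\operatorname{erank}_\lambda(\mathbf M)\ge\frac{(\sum_iw_i)^2}{\sum_iw_i^2}=\Omega_{\mathbb P}(\ell).$$

It remains to show that $\max_iw_i=\Theta_{\mathbb P}(\log\ell)$. Under property (c) of Section A.3,
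$$\max_iw_i\le4r\log\ell\cdot\sqrt d\,\|\mathbf V_Q^\top\mathbf V_K\|_F .$$
As $\mathbb E\,d\|\mathbf V_Q^\top\mathbf V_K\|_F^2=r_Qr_K$, the upper bound follows.

For the lower bound, choose $i$ to maximize $|u_1(i)|$. By (4), $w_i\ge\ell u_1(i)^2\cdot\sqrt d\,|\xi_{ii}|$. The index $i$ depends only on $\mathbf U$, so the second factor is $\Omega_{\mathbb P}(1)$ by Lemma 1. For the first factor, write $\mathbf u_1=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. Then $\|\mathbf g\|^2/\ell\to1$ and $\max_jg_j^2/(2\log\ell)\to1$ in probability, so $\ell u_1(i)^2=\Omega_{\mathbb P}(\log\ell)$. □

### B.2 Proof of Theorem 3

Normalize as in Appendix A and assume property (a), which has probability at least $1-6t$. Since $\|\mathbf U\|_F^2=r$, at most $\ell/4$ rows of $\mathbf U$ have squared norm above $4r/\ell$. By (3), there is a set $I$ of at least $\ell/4$ indices on which
$$|M_{ii}|\ge\tau,\qquad \|\mathbf q_i\|^2,\ \|\mathbf k_i\|^2\le4r/\ell .$$
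Let $\mathbf M_I$ be the corresponding principal submatrix and put $\mathbf A=\ell\,\mathbf M_I/(4rd)$.

Because $\mathbf M=\sum_{a=1}^d\operatorname{diag}(\mathbf Q_a)\,\mathbf L\operatorname{diag}(\mathbf K_a)$, the matrix $\mathbf A$ is an average of $d$ matrices $\mathbf X_a\mathbf L\mathbf Y_a$ with $\|\mathbf X_a\|_{\rm op},\|\mathbf Y_a\|_{\rm op}\le1$. Replacing $\mathbf L$ by its best rank-$(j-1)$ approximation changes $\mathbf A$ by at most $s_j(\mathbf L)$ in norm and leaves a matrix of rank at most $d(j-1)$. Thus $s_k(\mathbf A)\le s_{\lceil k/d\rceil}(\mathbf L)$.

Write $\log^+=\max(\log,0)$. Since $\det\mathbf L=1$, we have $C\ge1$ and
$$\sum_k\log^+s_k(\mathbf A)\le d\sum_j\log^+s_j(\mathbf L)=d\sum_j\log^+\frac1{s_j(\mathbf L)}\le d\,\ell\log C .$$
The matrix $\mathbf A$ is triangular, and its diagonal entries have modulus at least $c/(4d)$. As $c/(4d)<1$, this gives $|\det\mathbf A|\ge(c/(4d))^\ell$. Therefore
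$$\sum_k\log^+\frac1{s_k(\mathbf A)}=\sum_k\log^+s_k(\mathbf A)-\log|\det\mathbf A|\le\ell B,\qquad B:=\log\frac{4dC^d}{c}>0 .$$
At most $\ell/8$ singular values of $\mathbf A$ can then be at most $e^{-8B}$, so at least $\ell/8$ exceed it.

Return to $\mathbf M$ and undo the normalization. At least $\ell/8$ of its singular values exceed
$$\frac{4rd\,\sigma_1^Q\sigma_1^K}{\ell}\,e^{-8B}\ \ge\ e^{-8B}\gamma_\ell,$$
where we used $\|\mathbf Q\|_F\|\mathbf K\|_F\le r\sigma_1^Q\sigma_1^K$. □
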